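# Random Step-Sizes Make Momentum Accelerate on Nonsmooth Concave Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum-based attacks such as AdaMI are analyzed as methods for maximizing a concave Lipschitz loss over a box. Their guarantee of order $T^{-1/2}$ after $T$ iterations is also attained without momentum. We show that momentum can improve this exponent, using only coefficients that are drawn before any gradient is seen. Our method scales an undamped momentum with a momentum-based diagonal matrix and takes exponentially distributed steps. Consider any concave loss on a $d$-dimensional box of radius $\epsilon$, with gradient estimates of $\ell_1$-norm at most $G$ and variance at most $\sigma^2$, where $G$ and $\sigma$ are known. For every $T$, the last iterate has expected error $\tilde O(\epsilon G(d/T)^{2/3})+O(\epsilon\sigma\sqrt{d/T})$. No smoothness, loss values or line search are needed. For the version whose matrix has a constant floor, we also prove that the exponent $2/3$ is exact, and that equal steps leave a worst-case error of order at least $T^{-1/2}$, already in dimension one.

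## I. Introduction

An adversarial example is usually generated by maximizing a loss over a small box around an input. PGD [2] moves along the sign of the gradient, and MI-FGSM [3] moves along the sign of a momentum. Sign methods can fail on nonsmooth convex problems, with or without momentum [4], [5].

Tao et al. [1] therefore proposed AdaMI, which replaces the sign by a diagonal matrix built from the momentum. For concave losses they state a bound of order $T^{-1/2}$ for the averaged iterate, and a later variant has the same guarantee [6]. Both statements take a momentum parameter that decays geometrically to zero. Their rate is that of AdaGrad [7], which has no momentum. Analyses that keep the momentum move the guarantee to the last iterate, but leave the exponent unchanged [8], [9].

The rate $T^{-1/2}$ is called optimal because of lower bounds that need either noisy gradients or a dimension that grows with $T$ [10]. In a fixed dimension with exact gradients, cutting-plane methods are much faster. However, they store about $d^2$ numbers and solve an auxiliary problem to choose each query. Woodworth and Srebro [11] asked what simpler methods can achieve, and Blanchard [12] proved that gradient descent is essentially unimprovable with linear memory when only a separation oracle is available. These results leave a basic question about the methods used in attacks. *Can momentum, with predetermined coefficients and element-wise scaling, converge faster than $T^{-1/2}$ on every nonsmooth concave loss?*

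We answer this question affirmatively. The contributions are as follows.

- We present RanMI, a momentum method with random step-sizes. On a concave Lipschitz loss with exact gradients, its last iterate has expected error $\tilde O((d/T)^{2/3})$, compared with AdaGrad's worst-case bound $O((d/T)^{1/2})$. With stochastic gradients, only the noise level multiplies $T^{-1/2}$ (Theorems 1 and 2).
- For RanMI with a constant floor, we prove that tuning the floor cannot improve the exponent $2/3$. If the steps are made equal, the exponent is at most $1/2$ (Theorem 3).
- The analysis rests on the fact that the update preserves volume. This limits the total information that the states carry about the steps just taken to $O(d\log T)$, which forces most errors at the kinks of the loss to cancel.

Several ingredients have precedents. With equal steps, RanMI is essentially the double averaging method of Nesterov and Shikhman [8]. He and Zhang [13] recently accelerated the heavy-ball method with predetermined random schedules on *smooth* convex functions. Zhang and Cutkosky [14] used exponential steps to turn gradients into unbiased estimates of changes in the loss. We use their identity, and also its time reversal.

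The energy viewpoint appears in the analysis of alternating mirror descent [15], where a $T^{-2/3}$ rate for bilinear games follows from third-order smoothness. Randomized smoothing [16] needs no smoothness, but retains a $T^{-1/2}$ term with one sample per iteration. Our proof also borrows the ideas of forward–backward martingale decompositions [17] and of bounding entropy production [18].

## II. Optimization Problems

Let $x$ denote the perturbation and $J(x)$ the loss of the perturbed input. We consider

$$\max_{x\in Q}J(x),\qquad \Delta(x):=\max_{Q}J-J(x),$$

where $Q\subset\mathbb R^d$ is compact and convex, has nonempty interior, and contains $0$. For an $\ell_\infty$ attack, $Q$ is a product of intervals contained in $[-\epsilon,\epsilon]$, and the Euclidean projection $P_Q$ is clipping. We write $\|\cdot\|$ for the Euclidean norm. The letters $C$ and $c_0$ denote positive universal constants whose values may change.

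The heavy-ball (HB) iteration [19] is

$$x_{t+1}=x_t+\mu_t(x_t-x_{t-1})+\alpha_t\nabla J(x_t).\tag{1}$$

We call its coefficients *predetermined* if they can be drawn before the first gradient is computed.

## III. Optimization-based Attacks

MI-FGSM and AdaMI both accumulate the momentum $p_t=\mu_tp_{t-1}+\nabla J(x_t)/\|\nabla J(x_t)\|_1$. MI-FGSM then sets $x_{t+1}=P_Q(x_t+\alpha\,\mathrm{sign}(p_t))$, usually with $\mu_t=1$. AdaMI sets

$$v_{t,i}=\beta v_{t-1,i}+(1-\beta)p_{t,i}^2,\qquad x_{t+1}=P_Q\big(x_t+\alpha_t(V_t+\delta I)^{-1/2}p_t\big),$$

where $V_t=\mathrm{diag}(v_t)$ is the momentum-based adaptive matrix. In [1], the floor $\delta$ is a numerical safeguard. Here it is the main tuning parameter. We take $\mu_t=1$ and $\beta=0$, and we do not normalize the gradient.

## IV. The Connection between Momentum and Energy Conservation

On $Q=[-\epsilon,\epsilon]^d$, scaling by a momentum-based matrix with floor $\delta=(\epsilon\lambda)^2$ is a projection:

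$$\epsilon\hat V^{-1/2}p=P_Q(p/\lambda),\qquad \hat v_i=\max\{p_i^2,\delta\}.\tag{2}$$

This map is the gradient of $K(p)=\max_{y\in Q}\{\langle p,y\rangle-\frac\lambda2\|y\|^2\}$.

As motivation, consider the flow in a time variable $s$ given by

$$\frac{dp}{ds}=\nabla J(x),\qquad \frac{d(sx)}{ds}=\nabla K(p).$$

It conserves the energy $K(p)+\int(J(x)-\langle\nabla J(x),x\rangle)\,ds-sJ(x)$. By concavity, this energy bounds $s\Delta(x)$ up to an additive constant, so the flow converges at rate $1/s$.

A discretization changes the energy whenever a step crosses a kink of $J$. The sign of the change depends on whether the kink lies in the first or second half of the step. Equal steps can synchronize with the kinks, so that the energy grows at every crossing. Random steps prevent this synchronization.

## V. The Proposed RanMI

RanMI is the leapfrog discretization of this flow, with exponential time steps.

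> **Algorithm 1: RanMI**
>
> **Input:** a nondecreasing positive sequence $\lambda_t$, a gradient bound $G$, and $\rho\in(0,1]$.
>
> **Initialize:** independently and uniformly, draw $s_0$ from $[1,2]$, $x_0$ from $\rho Q$, and $p_{-1}$ from $\{\|p\|\le\rho G\}$. Set $h_{-1}=0$.
>
> **For** $t=0,1,2,\dots$
>
> 1. Draw $h_t\sim\mathrm{Exp}(1)$ independently, and compute a gradient estimate $\hat g_t$ at $x_t$.
> 2. Set $p_t=p_{t-1}+w_t\hat g_t$, where $w_t=(h_{t-1}+h_t)/2$.
> 3. Set $u_t=P_Q(p_t/\lambda_t)$.
> 4. Set $s_{t+1}=s_t+h_t$ and $x_{t+1}=x_t+\dfrac{h_t}{s_{t+1}}(u_t-x_t)$.

Every iterate is feasible. On a box, each coordinate uses only its own partial derivatives. If $\lambda_t=\lambda$ and the projection is inactive, the update is exactly HB (1), with the predetermined coefficients

$$\mu_t=\frac{h_ts_{t-1}}{h_{t-1}s_{t+1}},\qquad \alpha_t=\frac{h_tw_t}{\lambda s_{t+1}}.$$

Note that $\mu_t$ can exceed one.

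**Assumption 1.** The loss $J$ is concave on $Q$. The estimates are $\hat g_t=\hat g(x_t,\omega_t)$, where $\hat g$ is measurable and the $\omega_t$ are i.i.d. and independent of the algorithm's draws. The mean $g(x)=\mathbb E\,\hat g(x,\omega)$ is a supergradient of $J$ at $x$. For some $\sigma\in[0,G]$,

$$\|\hat g(x,\omega)\|\le G,\qquad \mathbb E\|\hat g(x,\omega)-g(x)\|^2\le\sigma^2.$$

Throughout, $\ell=\log((T+2)/\rho)$.

**Theorem 1.** Let Assumption 1 hold with $Q\subseteq[-\epsilon,\epsilon]^d$ and $\|\hat g\|_1\le G$. Choose

$$\lambda_t=\epsilon^{-1}\big[G(1+t/d)^{1/3}+\sigma(1+t/d)^{1/2}\big].$$

Then, for every $T\ge1$,

$$\mathbb E\,\Delta(x_T)\le C\epsilon\left[G\,\ell^2\Big(\frac dT\Big)^{2/3}+\sigma\sqrt{\frac dT}\right].$$

This is a special case of a bound for arbitrary constraint sets and schedules.

**Theorem 2.** Let Assumption 1 hold. Suppose that $\|y\|\le R$ and $|\langle\hat g(x,\omega),y-y'\rangle|\le\Gamma$ for all $\omega$ and all $x,y,y'\in Q$, and that $\lambda_0\ge G^2/\Gamma$. Put

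$$S=\sum_{t<T}\frac1{\lambda_t},\qquad U=G^2S+GR\log\frac{\lambda_T}{\lambda_0}.$$

Then, for every $T\ge1$,

$$\mathbb E\,\Delta(x_T)\le\frac CT\Big[\lambda_TR^2+\sigma^2S+GR+\ell^2\big(\sqrt{d\,\Gamma U}+d\,\Gamma\big)\Big].$$

The proofs are in Appendix A. We add some remarks.

- The usual analysis of double averaging has the term $G^2S$ outside any square root. Placing it under one allows a floor $\lambda_t\asymp t^{1/3}$ instead of $t^{1/2}$.
- With exact gradients, Theorem 1 reaches expected error $\eta\epsilon G$ in $\tilde O(d\eta^{-3/2})$ iterations, whereas AdaGrad's bound gives $O(d\eta^{-2})$. The linear dependence on $d$ is necessary for every first-order method [10], [20]. The noise term has the minimax order [21].
- The schedule does not depend on $T$. The guarantee therefore holds for the current iterate at every fixed stopping time.
- For an $\ell_2$ attack of radius $R$, take $\Gamma=2GR$ and $\lambda_t=R^{-1}[G(d(t+1))^{1/3}+\sigma\sqrt{t+1}]$. For $T\ge d^2$, the error is $O(GR\,\ell^2d^{1/3}T^{-2/3}+\sigma R\,T^{-1/2})$.
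- On $[-\epsilon,\epsilon]^d$, both theorems also hold with the additive floor of AdaMI, namely $u_{t,i}=\epsilon p_{t,i}/(p_{t,i}^2+\delta_t)^{1/2}$ with $\delta_t=(\epsilon\lambda_t)^2$.

## VI. Comparing Random and Equal Steps

Take $d=1$, $Q=[-1,1]$, $G=1$ and exact gradients. Let $T$ be even, let $\rho=T^{-2}$, and let $\lambda_t=\lambda\ge1/2$, which is the range allowed by Theorem 2 with $\Gamma=2$. Define

$$\mathrm{Err}_T(\lambda)=\sup_J\ \frac2T\sum_{t=T/2}^{T-1}\mathbb E\,\Delta(x_t),$$

where the supremum is over concave $1$-Lipschitz losses.

**Theorem 3.** For all sufficiently large even $T$, the following hold.

(a) If Algorithm 1 uses $h_t=1$ for every $t\ge0$, then $\inf_{\lambda\ge1/2}\mathrm{Err}_T(\lambda)\ge c_0T^{-1/2}$.

(b) With exponential steps,

$$c_0\,T^{-2/3}(\log T)^{-1/3}\le\inf_{\lambda\ge1/2}\mathrm{Err}_T(\lambda)\le C\,T^{-2/3}\log^2T.$$

The proof is in Appendix B. Both parts use the same random initialization, so the improvement comes from the steps. These lower bounds concern the mean error of the late iterates of this method. They do not cover other schedules or other output rules.

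## VII. Conclusion

Momentum with predetermined random coefficients converges at rate $\tilde O((d/T)^{2/3})$ on every concave Lipschitz loss over a box, given exact gradients. For the proposed method with a constant floor, the exponent is exact and is lost when the steps are equal.

The result concerns optimization in the concave model of [1]. It improves on the classical bound once $T$ exceeds $d$ by a polylogarithmic factor, so it does not explain ten-step image attacks or their transferability. We leave open the best exponent among all methods with predetermined coefficients.

## References

[1] W. Tao, S. Long, X. Liu, W. Li, and Q. Tao, "Optimizing the adversarial perturbation with a momentum-based adaptive matrix," arXiv:2512.14188, 2025.

[2] A. Madry, A. Makelov, L. Schmidt, D. Tsipras, and A. Vladu, "Towards deep learning models resistant to adversarial attacks," *ICLR*, 2018.

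[3] Y. Dong et al., "Boosting adversarial attacks with momentum," *CVPR*, 2018.

[4] S. P. Karimireddy, Q. Rebjock, S. U. Stich, and M. Jaggi, "Error feedback fixes SignSGD and other gradient compression schemes," *ICML*, 2019.

[5] T. Parshakova, A. Khaled, M. Crawshaw, G. Garrigos, and R. M. Gower, "Muon does not converge on convex Lipschitz functions," arXiv:2605.08980, 2026.

[6] W. Tao, Y. Dai, J. Huang, and Q. Tao, "The power of decaying steps: Enhancing attack stability and transferability for sign-based optimizers," arXiv:2602.19096, 2026.

[7] J. Duchi, E. Hazan, and Y. Singer, "Adaptive subgradient methods for online learning and stochastic optimization," *JMLR*, 2011.

[8] Y. Nesterov and V. Shikhman, "Quasi-monotone subgradient methods for nonsmooth convex minimization," *J. Optim. Theory Appl.*, 2015.

[9] W. Tao, S. Long, G. Wu, and Q. Tao, "The role of momentum parameters in the optimal convergence of adaptive Polyak's heavy-ball methods," *ICLR*, 2021.

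[10] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[11] B. Woodworth and N. Srebro, "Open problem: The oracle complexity of convex optimization with limited memory," *COLT*, 2019.

[12] M. Blanchard, "Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems," arXiv:2404.06720, 2024.

[13] C. He and S. Zhang, "Heavy-ball method under randomized schedules," arXiv:2609.09743, 2026.

[14] Q. Zhang and A. Cutkosky, "Random scaling and momentum for non-smooth non-convex optimization," *ICML*, 2024.

[15] A. Wibisono, M. Tao, and G. Piliouras, "Alternating mirror descent for constrained min-max games," *NeurIPS*, 2022.

[16] J. Duchi, P. Bartlett, and M. Wainwright, "Randomized smoothing for stochastic optimization," *SIAM J. Optim.*, 2012.

[17] T. Lyons and W. Zheng, "A crossing estimate for the canonical process on a Dirichlet space and a tightness result," *Astérisque*, 1988.

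[18] M. Guo, G. Papanicolaou, and S. Varadhan, "Nonlinear diffusion limit for a system with nearest neighbor interactions," *Commun. Math. Phys.*, 1988.

[19] B. Polyak, "Some methods of speeding up the convergence of iteration methods," *USSR Comput. Math. Math. Phys.*, 1964.

[20] G. Braun, C. Guzmán, and S. Pokutta, "Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory," *IEEE Trans. Inf. Theory*, 2017.

[21] A. Agarwal, P. Bartlett, P. Ravikumar, and M. Wainwright, "Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization," *IEEE Trans. Inf. Theory*, 2012.

## Appendix

### A. Convergence Analysis of RanMI

Let $K_t(m)=\max_{y\in Q}\{\langle m,y\rangle-\frac{\lambda_t}2\|y\|^2\}$, so that $u_t=\nabla K_t(p_t)$. We use only the following properties.

- **(K1)** $K_t$ is convex, and $\nabla K_t$ is $1/\lambda_t$-Lipschitz with values in $Q$.
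- **(K2)** $K_{t+1}\le K_t$, and $\langle m,y\rangle-\lambda_tR^2\le K_t(m)\le R\|m\|$ for $y\in Q$.
- **(K3)** $\|\nabla K_t(m)-\nabla K_{t-1}(m)\|\le R(1-\lambda_{t-1}/\lambda_t)$.

For (K3), the optimality condition for $u=\nabla K_{t-1}(m)$ gives $u=\nabla K_t(m+(\lambda_t-\lambda_{t-1})u)$, and (K1) applies. The additive floor corresponds to $K_t(m)=\epsilon\sum_i(\sqrt{m_i^2+\delta_t}-\sqrt{\delta_t})$, which satisfies the same properties coordinate by coordinate.

Put $X_t=s_tx_t$, $m_t=p_{t-1}+\frac12h_{t-1}\hat g_t$ and $z_t=(s_t,X_t,m_t)$. Write $g_t=g(x_t)$ and $\xi_t=\hat g_t-g_t$. Within one step we drop the index $t$ and mark the index $t+1$ by a prime. The step is then

$$p=m+\tfrac h2\hat g,\qquad (s',X')=(s,X)+h\,(1,u),\qquad m'=p+\tfrac h2\hat g',\tag{3}$$

with $u=\nabla K(p)$. Set $\hat g=0$ when $(s,X)$ is outside the cone $\{s>0,\ X/s\in Q\}$. For fixed $h,\omega,\omega'$, each of the three operations shifts one block of variables by a function of the others. By Fubini's theorem, each is a bijection preserving Lebesgue measure.

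Let $\boldsymbol\omega=(\omega_t)_{t\ge0}$ and $\mathbf h=(s_0,h_0,h_1,\dots)$. Define the mutual informations

$$I_t=I(h_t;\,z_{t+1},\boldsymbol\omega),\qquad \tilde I_t=I(\omega_t;\,X_t,p_t,\mathbf h).$$

**Lemma 1.** Both $\sum_{t<T}I_t$ and $\sum_{t<T}\tilde I_t$ are at most $4d\ell$.

*Proof.* Write $\mathrm{Ent}$ for differential entropy. Given $\boldsymbol\omega$, every $z_t$ has a bounded density and finite moments, so its entropy is finite. Since (3) preserves measure and $h_t$ is independent of $(z_t,\boldsymbol\omega)$,

$$I_t=\mathrm{Ent}(z_{t+1}\mid\boldsymbol\omega)-\mathrm{Ent}(z_{t+1}\mid h_t,\boldsymbol\omega)=\mathrm{Ent}(z_{t+1}\mid\boldsymbol\omega)-\mathrm{Ent}(z_t\mid\boldsymbol\omega).$$

Let $\mathcal V=Q\times\{\|m\|\le G\}$. Initially, $\mathrm{Ent}(z_0)\ge\log\mathrm{vol}(\mathcal V)+2d\log\rho$. At time $T$ we have $(X_T,m_T)\in s_T\mathcal V$ and $\mathbb Es_T\le T+2$. A positive variable with mean at most $T+2$ has entropy at most $1+\log(T+2)$. Hence

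$$\mathrm{Ent}(z_T\mid\boldsymbol\omega)\le1+(2d+1)\log(T+2)+\log\mathrm{vol}(\mathcal V).$$

Telescoping proves the first bound.

For the second, condition on $\mathbf h$. For fixed $\omega_t$, the map $(X_t,p_{t-1})\mapsto(X_t,p_t)$ preserves measure. So does $(X_t,p_t)\mapsto(X_{t+1},p_t)$, which does not involve $\omega_t$. Therefore

$$\tilde I_t=\mathrm{Ent}(X_{t+1},p_t\mid\mathbf h)-\mathrm{Ent}(X_t,p_{t-1}\mid\mathbf h).$$

Since $(X_T,p_{T-1})\in s_T\mathcal V$, the sum is at most $2d\ell$. ∎

**Lemma 2.** Let $(Z,\theta)$ have law $P$ and finite mutual information $I$, and let $\tilde P$ be the product of its marginals. Let $Y$ and $h$ be functions of $(Z,\theta)$. Suppose that $h$ is $\mathrm{Exp}(1)$ under both laws, that $Y\le2\Gamma h$, and that $\int Y\,d\tilde P=0$ and $\mathbb E_PY^2<\infty$. Then

$$-\mathbb E_PY\le2\sqrt{I\,\mathbb E_PY^2}+2\Gamma(\ell I+2/T).$$

*Proof.* Let $q=\sqrt{dP/d\tilde P}$. The standard comparison of Hellinger distance and relative entropy gives $\int(q-1)^2d\tilde P\le I$. Now

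$$-\mathbb E_PY=-\int Y(q^2-1)\,d\tilde P=-2\int Yq(q-1)\,d\tilde P+\int Y(q-1)^2d\tilde P.$$

Apply Cauchy–Schwarz to the first term. For the second, use $h\le\ell+(h-\ell)_+$ and $(q-1)^2\le q^2+1$. They give $\int h(q-1)^2d\tilde P\le\ell I+2e^{-\ell}$, and $e^{-\ell}\le1/T$. ∎

We will also run (3) backwards, which can leave the feasible set. We therefore extend the loss. Let $a_x(y)=J(x)+\langle g(x),y-x\rangle$, and let $\mathcal A$ be the closure of $\{a_x:x\in Q\}$. This is a compact set of affine functions. Since $a_x(y)\le J(x)+\Gamma\le a'(x)+\Gamma$ for $a'\in\mathcal A$,

$$a(y)-a'(y')\le2\Gamma\qquad(a,a'\in\mathcal A,\ \ y,y'\in Q).\tag{4}$$

On $\mathbb R\times\mathbb R^d$, define the concave Lipschitz function

$$F(s,X)=\min_{a\in\mathcal A}\{s\,a(0)+\langle\nabla a,X\rangle\}.$$

If $s>0$ and $x=X/s\in Q$, then $F(s,X)=sJ(x)$ and we select the minimizer $a_x$. Elsewhere, fix any measurable minimizer.

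Put $a_t=a_{x_t}$ and $\hat a_t(y)=a_t(y)+\langle\xi_t,y-x_t\rangle$. The energy is

$$H_t=K_t(m_t)+\sum_{j<t}\frac{h_j}2\big(\hat a_j(0)+\hat a_{j+1}(0)\big)-F(s_t,X_t).$$

In a step, let $a,a'$ be the selected minimizers at $(s,X)$ and $(s',X')$, with gradients $g,g'$. Set

$$c=a(u)-a'(u),\qquad \kappa=G^2/\lambda\le\Gamma,\qquad M=\nabla^2K(p).$$

The Hessian $M$ exists almost everywhere, is symmetric, and satisfies $0\preceq M\preceq I/\lambda$. Set $M=0$ on the exceptional null set.

**Lemma 3.** We have $0\le c\le2\Gamma$. Let $Y=\frac h4\langle\xi,M(g+g')\rangle$. There is a function $A'=A'(z',\omega',h)$ such that

$$\mathbb E(H'-H)\le-\mathbb EA'-\mathbb EY+\sigma^2/\lambda.\tag{5}$$

Almost surely, $\int_0^\infty A'(z',\omega',h)e^{-h}dh=0$. For every $h>0$,

$$A'\le2\Gamma h,\qquad |A'|\le\tfrac12\max\{1,h\}\,c+(h+h^2)\kappa.\tag{6}$$

*Proof.* Define four linearization errors:

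$$\begin{aligned}
D&=F(s,X)+h\,a(u)-F(s',X'),& B&=K(m)-K(p)-\langle u,m-p\rangle,\\
D'&=F(s',X')-h\,a'(u)-F(s,X),& B'&=K(m')-K(p)-\langle u,m'-p\rangle.
\end{aligned}$$

Concavity gives $D,D'\ge0$, and $D+D'=hc$. With (4), this yields $0\le c\le2\Gamma$. By (K1), $0\le B,B'\le h^2\kappa/8$.

Put $W=D/2-B$ and $W'=D'/2-B'$. We have $K(m')-K(m)=\frac h2\langle\hat g+\hat g',u\rangle+B'-B$ and $K_{t+1}\le K_t$. Consequently,

$$H'-H\le W-W'+\tfrac h2\big(\langle\xi,u-x\rangle+\langle\xi',u-x'\rangle\big).\tag{7}$$

*Forward derivative.* Fix $(z,\omega)$ and differentiate in $h$. Since $z$ has a density given $\omega$, Fubini's theorem shows that almost surely $\dot u=\frac12M\hat g$ for almost every $h$. Along a locally Lipschitz curve, the derivative of $F$ is almost everywhere the pairing of the velocity with any supergradient. Thus

$$\dot D=c+h\langle g-g',\dot u\rangle,\qquad \dot B=\tfrac h4\langle\hat g,M\hat g\rangle,\qquad \dot W=\tfrac c2-\tfrac h4\langle g'+\xi,M\hat g\rangle.$$

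*Backward derivative.* Now fix $(z',\omega')$ instead. For any $h>0$, define $p=m'-\frac h2\hat g'$ and $(s,X)=(s',X')-h(1,u)$. This defines $a,c,D',B'$, and the bounds above remain valid. Here $\dot u=-\frac12M\hat g'$, so

$$\dot D'=c+h\langle g-g',\dot u\rangle,\qquad \dot B'=\tfrac h4\langle\hat g',M\hat g'\rangle,\qquad \dot W'=\tfrac c2-\tfrac h4\langle g+\xi',M\hat g'\rangle.$$

Set $A=W-\dot W$ and $A'=W'-\dot W'$. Both $W$ and $W'$ are locally Lipschitz in $h$, vanish at $h=0$, and grow polynomially. Integration by parts therefore gives

$$\int_0^\infty Ae^{-h}dh=0,\qquad \int_0^\infty A'e^{-h}dh=0,$$

with $(z,\omega)$ and $(z',\omega')$ fixed, respectively. Since $h$ is independent of $(z,\omega)$, we get $\mathbb EA=0$. The bounds (6) follow from

$$A'=\tfrac12(D'-c)-B'+\tfrac h4\langle g+\xi',M\hat g'\rangle,$$

because $0\le D'\le hc$ and the last term has modulus at most $\frac34h\kappa$.

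By the symmetry of $M$, the two derivatives differ only by noise:

$$W-W'=A-A'+\tfrac h4\big[\langle\xi'-\xi,M(g+g')\rangle+\langle\xi',M\xi'\rangle-\langle\xi,M\xi\rangle\big].$$

Substitute this into (7). The terms linear in $\xi'$ have mean zero, since $\omega'$ is a fresh sample. The quadratic terms have mean at most $\sigma^2/(4\lambda)$.

Finally, $u_t$ is within $w_t\|\xi_t\|/\lambda_t$ of $\nabla K_t(p_{t-1}+w_tg_t)$, which does not depend on $\omega_t$. Hence

$$\mathbb E\big[\tfrac{h_t}2\langle\xi_t,u_t-x_t\rangle\big]\le\frac{\mathbb E[h_tw_t]\,\sigma^2}{2\lambda_t}\le\frac{3\sigma^2}{4\lambda_t}.$$

This proves (5). ∎

**Lemma 4.** $\mathbb E\sum_{t<T}c_t\le2\Gamma+U$.

*Proof.* Summation by parts gives

$$\sum_{t<T}c_t=a_0(u_0)-a_T(u_{T-1})+\sum_{t=1}^{T-1}\langle g_t,u_t-u_{t-1}\rangle.$$

The first difference is at most $2\Gamma$ by (4). By (K1) and (K3),

$$\|u_t-u_{t-1}\|\le w_tG/\lambda_t+R\log(\lambda_t/\lambda_{t-1}).$$

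The claim follows because $\mathbb Ew_t=1$ for $t\ge1$. ∎

**Proof of Theorem 2.** By (6), $c_t\le2\Gamma$ and $\kappa_t\le\Gamma$,

$$(A'_t)^2\le\ell^2\Gamma c_t+2\Gamma^2h_t^2\mathbf 1\{h_t>\ell\}+2(h_t+h_t^2)^2\Gamma\kappa_t.$$

We have $\mathbb E[h_t^2\mathbf 1\{h_t>\ell\}]\le5\ell^2/T$ and $|Y_t|\le h_t\kappa_t$. Lemma 4 therefore gives

$$\sum_{t<T}\mathbb E\big[(A'_t)^2+Y_t^2\big]\le C\ell^2\Gamma(\Gamma+U).$$

Apply Lemma 2 to $A'_t$, with $Z=(z_{t+1},\boldsymbol\omega)$ and $\theta=h_t$. Apply it also to $Y_t$, with $Z=(X_t,p_t,\mathbf h)$ and $\theta=\omega_t$. In the second case $Z$ determines $h_t,x_t,x_{t+1}$ and $M$, so $Y_t$ has mean zero under the product law. Summing (5), and using Cauchy–Schwarz and Lemma 1, we obtain

$$\mathbb E(H_T-H_0)\le\sigma^2S+C\ell^2\big(\sqrt{d\,\Gamma U}+d\,\Gamma\big).\tag{8}$$

Let $x^*$ be a maximizer. By (K2),

$$H_T\ge\langle m_0,x^*\rangle+\sum_{t<T}\frac{h_t}2\big(\hat a_t(x^*)+\hat a_{t+1}(x^*)\big)-\lambda_TR^2-s_TJ(x_T).$$

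The noise terms and $m_0$ have mean zero, and $a_t(x^*)\ge J(x^*)$. Also $H_0\le GR-s_0J(x_0)$ and $0\le\Delta\le\Gamma$. Therefore

$$\mathbb E[s_T\Delta(x_T)]\le\mathbb E(H_T-H_0)+\lambda_TR^2+GR+2\Gamma.$$

Chebyshev's inequality gives $\Pr(s_T<T/2)\le4/T$, so $\mathbb E\Delta(x_T)\le\frac2T\mathbb E[s_T\Delta(x_T)]+\frac{4\Gamma}T$. Together with (8), this proves the theorem. ∎

**Proof of Theorem 1.** Take $R=\epsilon\sqrt d$ and $\Gamma=2\epsilon G$, so that $\lambda_0\ge G^2/\Gamma$. If $T<d$, the claim follows from $\Delta\le\Gamma$. Otherwise, put $n=T/d\ge1$. Then $\lambda_T/\lambda_0\le\sqrt{1+n}$ and

$$\lambda_TR^2\le C\epsilon d\,(Gn^{1/3}+\sigma n^{1/2}),\qquad \sigma^2S\le2\epsilon\sigma d\,n^{1/2},\qquad U\le C\epsilon Gd\,n^{2/3}.$$

Substitute these bounds into Theorem 2. ∎

### B. Proof of Theorem 3

The upper bound in (b) is Theorem 2 with $\lambda=T^{1/3}$. For the lower bounds, a *run* is a maximal block of consecutive indices on which $X_t$ has one sign. The *window* is $\{T/2,\dots,T-1\}$. The following lemma applies to both kinds of steps.

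**Lemma 5.** Let $1\le N\le T/416$ and $r=T/(104N)$. Then $\mathrm{Err}_T(\lambda)\ge c_0/N$ in each of the following cases.

1. $\lambda>r$.
2. $\lambda\le r$, and some admissible loss has at most $N$ runs in the window in expectation, with $g_t=-\gamma\,\mathrm{sign}(x_t)$ and $\Delta(x_t)\ge|x_t|/4$ on the window for a fixed $\gamma\in[1/2,1]$.

*Proof.* Note that $r\ge4$ and $\Pr(s_T\le8T)\ge3/4$.

In the first case, take $J(x)=rx/(32T)$. If $s_T\le8T$, then $p_t\le1+r/4\le\lambda/2$ for all $t<T$. Hence $x_t\le1/2$ and $\Delta(x_t)\ge r/(64T)$.

In the second case, consider a positive run. There $p_t$ decreases by at least $h_t/4$ at index $t$. We have $X_{t+1}=X_t+h_t$ while $p_t>\lambda$, and $X_{t+1}=X_t-h_t$ while $p_t<-\lambda$. Each of these two phases contributes at most $r+1$ to

$$\sum_t\min\{h_t,1\}\,\mathbf 1\{|X_t|\le r\}.$$

The phase $|p_t|\le\lambda$ contributes at most $8\lambda+1$. Negative runs are symmetric, so each run contributes at most $13r$.

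The step $h_t$ is independent of $X_t$, and $\mathbb E\min\{h_t,1\}\ge1/2$. Summing over the window gives $\sum_t\Pr(|X_t|\le r)\le26rN=T/4$. Thus, for a uniform index in the window, $|x_t|\ge r/(8T)$ with probability at least $1/4$. ∎

**Proof of (a).** Take $N=2\sqrt T$. By Lemma 5 we may assume $\lambda\le r$. Put $k=\lceil\lambda\rceil\le\sqrt T$ and $\gamma=\lambda/k\in[1/2,1]$, and let

$$J(x)=\gamma\min\{x/2,\ 2\rho-|x|\}.$$

Its slope is $\gamma/2$ on $[-\rho,\rho]$. For $|x|>4\rho$, its slope is $-\gamma\,\mathrm{sign}(x)$ and $\Delta(x)\ge|x|/4$.

First consider the ideal orbit, in which $q_t$ stands for $p_t/\gamma$:

$$X_0=0,\qquad q_0=\tfrac14,\qquad X_{t+1}=X_t+P_Q(q_t/k),\qquad q_{t+1}=q_t-\mathrm{sign}(X_{t+1}).$$

Let $n_j=(2j+1)/4$ and $v_j=\min\{1,n_j/k\}$. Define

$$y_j=\frac{3j+2-(j\bmod2)}{8k}\quad(j<2k),\qquad y_j=\frac34\quad(j\ge2k).$$

Number the runs of $(X_t)_{t\ge1}$ from $j=0$. We claim that run $j$ is entered with $|q|=n_j$, starts at $|X|=y_j$, and has $j+1$ iterates.

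The entry conditions hold for $j=0$. Suppose they hold for run $j$, which we may take to be positive. While the sign stays positive, the next $j+1$ momenta are $n_j-1,n_j-2,\dots,-n_{j+1}$. Together they decrease $X$ by

$$v_{j+1}+(v_{j-1}-v_{j-2}+\cdots\pm v_0)=v_{j+1}+\min\Big\{\frac j{4k},\frac12\Big\}=y_j+y_{j+1}.$$

The position before the last of these steps is $v_{j+1}-y_{j+1}\ge1/(4k)$. The increments are nonincreasing and $y_j\ge1/(4k)$, so all intermediate positions are also at least $1/(4k)$. The last step lands at $-y_{j+1}$. This proves the claim, and shows that $|X_t|\ge1/(4k)$ for all $t\ge1$.

As long as their gradients agree, the actual and ideal values of $X_t$ differ by at most $2\rho+t\rho/\lambda\le2\rho(T+1)$. For large $T$,

$$\frac1{4k}-2\rho(T+1)>4\rho(T+2).$$

By induction, the actual iterates have the ideal signs and satisfy $|x_t|>4\rho$ for $1\le t\le T$. There are at most $\sqrt{2T}+1\le N$ runs, and Lemma 5 applies. ∎

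**Proof of the lower bound in (b).** Take $J(x)=-|x|$. By Lemma 5, it suffices to show that the expected number of sign changes in the window is at most $CT^{2/3}(\log T)^{1/3}$.

Write $u(m)=P_Q(m/\lambda)$ and $j_m(h)=h\,u(m+h/2)$. The pair $(X,m)$ evolves by a measure-preserving bijection $\Phi_h$ of the plane. For $X<0$ there is a threshold $h_*>0$, given by $j_m(h_*)=-X$, such that

$$\Phi_h(X,m)=\begin{cases}(X+j_m(h),\ m+h),&h<h_*,\\ (X+j_m(h),\ m),&h>h_*.\end{cases}$$

The second case is an upward sign change. The dynamics and the initial law are symmetric under $(X,m)\mapsto(-X,-m)$. For $m\ge1$ and $b\ge0$,

$$u(m+b)\le(1+b)u(m),\qquad u(m)\le j_m'(h)\le2u(m+h/2).\tag{9}$$

Let $f_t$ be the density of $(X_t,m_t)$, and let $f$ be its average over the window. Define the strip

$$\mathcal S=\{m\ge1,\ -3u(m)\le X<0\}.$$

*Step 1: visits to $\mathcal S$ control the sign changes.* Call an upward change *fast* if it starts with $m\ge1$, and a downward change fast if it starts with $m\le-1$.

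Given that a slow upward change occurs, $h>h_*+5$ with probability $e^{-5}$. The new position is then at least $5u(5/2)$. If $m\le-1$, the next change is fast. If $|m|<1$, a following step in $[2,3]$ keeps the position positive and makes $m\le-1$, so the next change is again fast. Thus the expected number of slow changes is at most $C$ times one plus the expected number of fast changes.

Now let $X<0$ and $m\ge1$. If $h_*\le1$, the state lies in $\mathcal S$ by (9). Otherwise, every step $h\in[h_*-1,h_*)$ lands in $\mathcal S$, because it ends at distance at most $2u(m+h_*/2)\le3u(m+h)$ from zero. Such a step is at least as likely as a sign change. Therefore

$$\mathbb E[\text{number of sign changes in the window}]\le C\Big(1+T\int_{\mathcal S}f\Big).\tag{10}$$

*Step 2: visits with large momentum are rare.* Fix $b\in[1,T]$. From $\mathcal S$, a sign change has probability at least $e^{-3}$. An upward change with $m\ge b$ has $p\ge b$, while a downward change has $p<0$. The total variation of $p_t$ up to time $T-1$ is at most $s_T$. So there are at most $1+s_T/b$ upward changes with $m\ge b$, which gives

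$$\int_{\mathcal S\cap\{m\ge b\}}f\le C/b.\tag{11}$$

*Step 3: the density is nearly invariant.* Put $\phi=\sqrt f$ and

$$\mathcal E=\int_0^\infty e^{-h}\,\|\phi\circ\Phi_h-\phi\|_{L^2}^2\,dh.$$

Data processing and the Hellinger bound give

$$\int_0^\infty e^{-h}\,\big\|\sqrt{f_{t+1}}\circ\Phi_h-\sqrt{f_t}\big\|_{L^2}^2\,dh\le I_t.$$

The squared Hellinger distance is jointly convex and is at most the $L^1$ distance. The window averages of $f_t$ and $f_{t+1}$ differ by at most $4/T$ in $L^1$. Lemma 1 therefore yields $\mathcal E\le C\log T/T$.

*Step 4: the density is nearly flat along the strip.* For $m\ge1$, let $\psi(m)$ be the mean of $\phi(X',m)$ over $X'\in(0,u(m))$. From $(X,m)\in\mathcal S$, each such $(X',m)$ is reached by a step $h\le4$, for which $j_m'(h)\le6u(m)$. A change of variables and Jensen's inequality give

$$\int_{\mathcal S}\big(\phi(X,m)-\psi(m)\big)^2\le C\mathcal E.\tag{12}$$

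If $m\ge1$, $-3u(m)\le X\le-2u(m)$ and $h<1$, then $\Phi_h(X,m)$ lies in $\mathcal S$ and has momentum $m+h$. Applying (12) at both points, and using measure preservation, we get

$$\int_0^1\|\psi(\cdot+h)-\psi\|_u^2\,dh\le C\mathcal E,\qquad\text{where }\|\psi\|_u^2=\int_1^\infty\psi(m)^2u(m)\,dm.$$

Choose $h\in(1/2,1)$ for which the integrand is at most $2C\mathcal E$, and let $n=\lceil2b\rceil$. Since $u$ is nondecreasing, the shift $\psi\mapsto\psi(\cdot+h)$ does not increase $\|\cdot\|_u$. Hence

$$\|\psi\|_u\le\|\psi(\cdot+nh)\|_u+Cn\sqrt{\mathcal E}\le\Big(\int_b^\infty\psi^2u\,dm\Big)^{1/2}+Cb\sqrt{\mathcal E}.$$

The strip has width $3u(m)$ at momentum $m$. Combining the last inequality with (11) and (12) gives

$$\int_{\mathcal S}f\le C\big(1/b+b^2\mathcal E\big).$$

Taking $b=(T/\log T)^{1/3}$ and substituting into (10) completes the proof. ∎
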